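# How fast can the patterns of a paramagnetic Hopfield model be inferred? Sharp limits for measurements with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In his thesis, Sessak found that inferring the patterns of a paramagnetic Hopfield model of $N$ spins takes a number of measurements proportional to $N$. We determine how far this number can be lowered when each equilibrium measurement is made under a perturbation chosen from the previous ones. The inverse temperature $\beta<1$ and the number of patterns $p$ are fixed and known, and we set $R=1+\beta^2/(4(1-\beta))$.

For random binary patterns, $\log_R N+O(1)$ measurements are necessary and sufficient to infer all the patterns on all but a small fixed fraction of the sites. The lower bound allows arbitrary perturbing Hamiltonians, and a linear feedback on the local fields attains it. Gaussian patterns behave differently: with feedback on the fields, inferring $k$ directions of their span takes $k\log_R N+O(\log\log N)$ measurements.

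## 1. Motivation and related work

Experiments on neuron networks can now stimulate chosen cells while recording the others. The stimulus can be adjusted as the data arrive, so the recording length needed for inference depends on the experimenter as well as on the network.

Sessak's thesis [1] studies this length for the Hopfield model under fixed conditions. Our aim is to find its smallest possible value when the conditions can be changed. We first define the model, then review what is known and state the results.

### 1.1 The model

The patterns are the columns of an $N\times p$ matrix $\Xi$, whose rows are denoted $\xi_i$. Its entries are independent, and are either uniform on $\{\pm1\}$ (*binary patterns*) or standard normal (*Gaussian patterns*). For $\sigma\in\{\pm1\}^N$ we write
$$
M(\sigma)=\frac1N\sum_i\xi_i\sigma_i,\qquad Q=\frac1N\sum_i\xi_i\xi_i^T .
$$
Note that $|M|^2\le\|Q\|$. A measurement under a perturbation $W:\{\pm1\}^N\to\mathbb R$ is a fresh sample from
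$$
P(\sigma\mid\Xi,W)=\frac1{Z(\Xi,W)}\exp\Big[\frac{\beta N}{2}|M(\sigma)|^2+W(\sigma)\Big],\qquad 0<\beta<1. \tag{1}
$$

A *protocol* makes $L$ measurements. It chooses each perturbation from the earlier measurements and from a random seed independent of $\Xi$. It knows $\beta$ and $p$. In a *field protocol*, every perturbation has the form $W(\sigma)=\sum_ih_i\sigma_i$.

We judge the inference in two ways.

- For binary patterns we follow [1] and use the mean entropy $\langle S\rangle$ of the posterior law of $\Xi$. Without data it equals $pN\log2$.
- Real-valued patterns are determined only up to a rotation of $\mathbb R^p$, the gauge invariance of [1, §6.2.1], so the object to infer is their span. An estimate is an orthogonal projector $\Pi$ on $\mathbb R^N$, of rank at most $p$, computed from the data.

We denote by $\lambda_1\ge\dots\ge\lambda_p$ the eigenvalues of $\Xi^T\Pi\,\Xi/N$. Since $Q\to I$, they are asymptotically the squared cosines of the angles between the true and estimated spaces.

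### 1.2 Earlier results

For one binary pattern and $W=0$, the replica-symmetric calculation of [1, §7.1] predicts that inference starts at $L=\alpha_cN$, with $\alpha_c=(1-1/\beta)^2$. The thesis also treats a real-valued pattern (§7.2), and finds that $p$ patterns in a fixed external field each behave like a single paramagnetic pattern (§7.3). This analysis is developed in [2]. For the related Ising blockmodel, Berthet, Rigollet and Srivastava [3] proved that exact recovery at high temperature takes of order $N\log N$ unperturbed samples.

The closest work with feedback is that of Jiang, Sivak and Thomson [4], who choose fields by optimizing the Fisher information. They show large gains on solvable examples and in simulations, and leave formal sampling bounds for future work.

Several ideas used below come from other adaptive problems:

- Price and Woodruff [5] obtained lower bounds by controlling the growth of the mutual information from one round to the next.
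- Simchowitz, El Alaoui and Recht [6] proved geometric growth bounds for matrix–vector queries, with a cost proportional to the rank up to constant factors. Our use of a determinant in Section 4 follows their approach to higher rank.
- Our protocol is a relative of the noisy power method [7].

These works concern linear measurements. In (1) the response is nonlinear and the perturbation also changes the noise. Both effects must be controlled to obtain the exact rate.

### 1.3 Main results

All the results involve the same number,
$$
R=1+\frac{\beta^2}{4(1-\beta)}=\frac{(2-\beta)^2}{4(1-\beta)} . \tag{2}
$$

**Theorem 1 (binary patterns, lower bound).** *For all $N,p,L$, every protocol and every estimate $\Pi$,*
$$
pN\log2-\langle S\rangle\le4p\,(R^L-1),\qquad E\lambda_1\le\frac{16pR^L+2p^2}{N}. \tag{3}
$$
*If the perturbations are chosen in advance, $R^L-1$ can be replaced by $(R-1)L$ in the first bound.*

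**Theorem 2 (binary patterns, upper bound).** *Fix $\beta$, $p$ and $\varepsilon>0$. There is a constant $K$ such that, for all large $N$, a field protocol with $L\le\log_RN+K$ achieves $\langle S\rangle\le\varepsilon N$. It provides an estimate of $\Xi$ whose expected fraction of wrong rows is at most $\varepsilon$, up to the order and the signs of the patterns.*

The best entropy per site thus falls from nearly $p\log2$ to nearly $0$ within a bounded number of measurements around $\log_RN$. For $\beta=1/2$ this point is about $8.49\log N$, whereas $\alpha_cN=N$.

**Theorem 3 (Gaussian patterns).** *Fix $\beta$ and $1\le k\le p$.*

*(a) For every $\varepsilon>0$ there is a constant $K$ such that, for all large $N$, a field protocol with $L\le k\log_RN+K$ achieves $\lambda_k\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

*(b) There is a constant $C=C(\beta,p)$ such that, for every field protocol with $L\ge1$, every estimate $\Pi$ and every $y>0$,*
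$$
P\Big[\sum_{j=1}^p\log(1+N\lambda_j)>L\log R+2p\log L+y\Big]\le\frac Cy. \tag{4}
$$
*In particular, $\lambda_k\to0$ in probability if $L\le k\log_RN-(2p+1)\log_R\log N$.*

Section 2 proves Theorem 1. Section 3 constructs the protocol and proves Theorem 2, with the error estimates in Appendix A. Section 4 treats Gaussian patterns.

Throughout, $C$ denotes constants depending only on $\beta$ and $p$. In the lower bounds we condition on the seed, so the protocol may be assumed deterministic.

## 2. Case of binary patterns: a bound on the inference entropy

We follow the information about each entry of $\Xi$ when all the other entries are known. Let $D_l$ be the first $l$ measurements and put
$$
\mathcal I_l=\sum_{i,\mu}\Big[\log2-H\big(\xi_i^\mu\,\big|\,D_l,\ \text{other entries of }\Xi\big)\Big].
$$
By the chain rule, and because conditioning lowers entropy,
$$
pN\log2-\langle S\rangle\le\mathcal I_L. \tag{5}
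$$

### 2.1 A single entry

Fix $(i,\mu)$ and write $\xi=\xi_i^\mu$. In this subsection all averages are conditional on $D_l$ and on the other entries. The next perturbation is then fixed. Let $\sigma$ be the next measurement, and set
$$
V=V_i^\mu=\frac{\sigma_i}{N}\sum_{j\ne i}\xi_j^\mu\sigma_j,\qquad \bar V=EV,\qquad r=r_i^\mu=E\xi .
$$
The exponent in (1) depends on $\xi$ only through the term $\beta\xi V$. Bayes' formula therefore gives
$$
E[\xi\mid\sigma]=\tanh(\theta+\beta V), \tag{6}
$$
where $\theta$ does not depend on $\sigma$. The perturbation and the partition function enter this formula only through $\theta$.

The information gained about $\xi$ is the mean relative entropy of the law (6) with respect to its own average. Replacing that average by any other fixed law can only increase it. We choose the law of a spin in the field $\theta+\beta\bar V$. The relative entropy between spins in fields $a$ and $a'$ is at most $(a-a')^2/2$, since $(\log\cosh)''\le1$. Hence
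$$
I(\xi;\sigma)\le\frac{\beta^2}{2}\operatorname{Var}V. \tag{7}
$$

Since $\tanh$ is 1-Lipschitz, (6) also gives
$$
E[\xi V]=r\bar V+\operatorname{Cov}\big(\tanh(\theta+\beta V),V\big)\le r\bar V+\beta\operatorname{Var}V .
$$
Using $\bar V^2-r\bar V\ge-r^2/4$, we obtain
$$
(1-\beta)\operatorname{Var}V\le E[V^2-\xi V]+\frac{r^2}{4}. \tag{8}
$$

### 2.2 Summing over the entries

For each $\mu$ and each configuration,
$$
\sum_i(V_i^\mu)^2=(N-2)M_\mu^2+\frac1N,\qquad\sum_i\xi_i^\mu V_i^\mu=NM_\mu^2-1 .
$$
The first sum exceeds the second by at most $2$. Pinsker's inequality gives $\sum_{i,\mu}E(r_i^\mu)^2\le2\mathcal I_l$. We now take full expectations in (7) and (8) and sum:
$$
\mathcal I_{l+1}-\mathcal I_l\le\frac{\beta^2}{2(1-\beta)}\Big(2p+\frac{\mathcal I_l}{2}\Big)=(R-1)(4p+\mathcal I_l).
$$
As $\mathcal I_0=0$, this yields $\mathcal I_L\le4p(R^L-1)$. With (5), the first bound in (3) follows.

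If the perturbations are chosen in advance, the measurements are independent given $\Xi$. The information they carry about an entry is then at most the sum of their separate informations. The case $L=1$ gives $\mathcal I_L\le4p(R-1)L$.

For the second bound in (3), fix a projector $\Pi=OO^T$, where $O$ has at most $p$ orthonormal columns. Under the prior,
$$
E\exp\operatorname{Tr}(A^TO^T\Xi)\le\exp(\|A\|_F^2/2)
$$
for every matrix $A$ of the appropriate size. Averaging over $A$ with independent $\mathcal N(0,1/2)$ entries gives
$$
E\exp\big[\tfrac14\operatorname{Tr}(\Xi^T\Pi\,\Xi)\big]\le2^{p^2/2}.
$$
When $\Pi$ depends on the data, the variational formula for relative entropy therefore gives
$$
\tfrac14E\operatorname{Tr}(\Xi^T\Pi\,\Xi)\le I(\Xi;D_L)+\tfrac{p^2}{2}\log2 .
$$
Since $I(\Xi;D_L)=pN\log2-\langle S\rangle$, Theorem 1 follows. ∎

## 3. Inference with a feedback field

We now show that local fields suffice to reach the rate $R$. Sections 3.1–3.3 apply to both kinds of patterns.

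### 3.1 The auxiliary variable

To a measurement $\sigma$ made in a field $h$ we attach
$$
x=\beta M(\sigma)+\sqrt{\beta/N}\,g, \tag{9}
$$
where $g$ is an independent standard Gaussian vector of $\mathbb R^p$. This is the usual Hubbard–Stratonovich variable, and the protocol does not observe it.

Given $\Xi$ and $x$, the spins are independent with means $m_i=\tanh(h_i+x\cdot\xi_i)$. Given $\Xi$, the density of $x$ is
$$
\rho(x)\propto e^{-N|x|^2/2\beta}\prod_i\cosh(h_i+x\cdot\xi_i). \tag{10}
$$
The Brascamp–Lieb inequality [8] implies that $\operatorname{Var}f\le a^{-1}E|\nabla f|^2$ whenever $-\nabla^2\log\rho\succeq aI$ with $a>0$. Here $-\nabla^2\log\rho\succeq N(I/\beta-Q)$. Thus, for every field,
$$
\operatorname{Var}_\rho f\le\frac CN\,E_\rho|\nabla f|^2\qquad\text{if }\ \beta\|Q\|\le\frac{1+\beta}{2}. \tag{11}
$$

### 3.2 A simpler calculation: linear response

This subsection only motivates the protocol and is not part of the proof.

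Put $t_i=\tanh h_i$. Let $u=\frac1N\sum_i\xi_it_i$ be small, and let $q=\frac1N\sum_it_i^2$. Linearizing the mean-field equation gives $M\simeq\kappa u$, with $\kappa=1/(1-\beta+\beta q)$.

The vector $\sigma-t$ is nearly orthogonal to $t$. It has squared length about $N(1-q)$ and overlap $(\kappa-1)u$ with the patterns. The best linear combination of $t$ and $\sigma-t$ therefore multiplies $|u|^2/q$ by
$$
1+\frac{\beta^2q(1-q)}{(1-\beta+\beta q)^2}.
$$
A weak field produces little response, while a strong field freezes the spins. The maximum lies at $q=(1-\beta)/(2-\beta)$ and equals $R$.

### 3.3 The protocol

From now on,
$$
q=\frac{1-\beta}{2-\beta},\qquad\kappa=\frac1{1-\beta+\beta q}=\frac{2-\beta}{2(1-\beta)},\qquad w_l=\frac{R^{l/2}}{\sqrt N}.
$$
A *run* depends on two integers $j$ and $n$, and has three steps.

1. Choose $t_i^0=\pm\sqrt q$ with independent uniform signs. Put $\ell=\lfloor\log_RN\rfloor-j$.
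2. For $l=0,\dots,\ell-1$, measure $\sigma^l$ in the field $h_i^l=\tanh^{-1}t_i^l$, and set
$$
t_i^{l+1}=\frac1{\sqrt R}\Big[\Big(1-\frac\beta2\Big)t_i^l+\frac\beta2\,\sigma_i^l\Big]. \tag{12}
$$
3. Make $n$ measurements in the field $\tanh^{-1}t^\ell$. With $\bar\sigma$ their mean, output
$$
\hat y_i=\frac{\bar\sigma_i-t_i^\ell}{\beta\kappa w_\ell\,[1-(t_i^\ell)^2]}. \tag{13}
$$

The bracket in (12) is a convex combination, and $q\le1/R$. Hence $|t_i^l|\le R^{-1/2}<1$ at all times, and the fields are bounded independently of $N$.

A run finds one random linear combination of the patterns.

**Proposition 4.** *Consider binary or Gaussian patterns, with $\beta$ and $p$ fixed. For every $\eta\in(0,1)$ one can choose $j$, $n$ and $v\in[q,1]$, independently of $N$, with the following property. To each run is associated a random vector $z\in\mathbb R^p$ such that, for large $N$,*
$$
P\big[\,|\hat y-\Xi z|\le\eta\sqrt N\,\big]\ge1-\eta .
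$$
*For any fixed number of runs with independent initial signs, the vectors $z$ converge jointly in law to independent $\mathcal N(0,vI)$ vectors.*

The proof is in Appendix A.

### 3.4 Recovering all the binary patterns from one run

For generic $z$, the $2^p$ numbers $z\cdot s$ with $s\in\{\pm1\}^p$ are distinct. A single combination $\Xi z$ then contains every pattern. We have to extract them without knowing $z$.

Let $\mathcal Z_d$ be the compact set of vectors $z$ with $|z|\le1/d$ and $|z\cdot(s-s')|\ge d$ for all distinct $s,s'\in\{\pm1\}^p$. Given $\varepsilon'>0$, choose $d$ so that $\mathcal N(0,vI)$ gives the interior of $\mathcal Z_d$ mass greater than $1-\varepsilon'$, for every $v\in[q,1]$. We will choose $\eta$ afterwards.

Make one run, and let $(\hat\Xi,\hat z)$ minimize $|\hat y-\hat\Xi\hat z|$ over $\{\pm1\}^{N\times p}\times\mathbb R^p$. For large $N$, the following hold together with probability at least $1-2\varepsilon'-\eta$:

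- $z\in\mathcal Z_d$;
- $|\hat\Xi\hat z-\Xi z|\le2\eta\sqrt N$;
- each $s\in\{\pm1\}^p$ occurs as $\xi_i$ on at least $2^{-p-1}N$ sites.

On this event, for each $s$ there is a site with $\xi_i=s$ whose row $\pi(s):=\hat\xi_i$ satisfies
$$
|\hat z\cdot\pi(s)-z\cdot s|\le\eta':=2^{(p+3)/2}\eta. \tag{14}
$$
If $\eta'<d/2$, the map $\pi$ is injective, and hence is a bijection of $\{\pm1\}^p$.

We claim that $\pi$ is a signed permutation of the coordinates once $\eta$ is small in terms of $d$ and $p$. Suppose not. Inequality (14) keeps $\hat z$ bounded, so by compactness there are $z\in\mathcal Z_d$, $\hat z$ and a bijection $\pi$, not a signed permutation, with $\hat z\cdot\pi(s)=z\cdot s$ for all $s$. Taking characteristic functions for uniform $s$ gives
$$
\prod_\mu\cos(\tau z_\mu)=\prod_\mu\cos(\tau\hat z_\mu)\qquad\text{for all }\tau .
$$
The first positive zero identifies the largest modulus of a coordinate on each side. Cancelling that factor and repeating, we find $\hat z=Uz$ for a signed permutation $U$. Then $z\cdot U^T\pi(s)=z\cdot s$, and $z\in\mathcal Z_d$ forces $\pi(s)=Us$. This contradiction proves the claim.

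By (14), a site with $\hat\xi_i\ne\pi(\xi_i)$ satisfies $|\hat z\cdot\hat\xi_i-z\cdot\xi_i|\ge d/2$. There are thus at most $16\eta^2N/d^2$ such sites. The expected fraction $f$ of wrong rows, after the best signed permutation, obeys
$$
f\le2\varepsilon'+\eta+16\eta^2/d^2,
$$
which can be made arbitrarily small.

Finally, condition on that signed permutation and apply Fano's inequality to each row. With $H_2$ the binary entropy,
$$
\langle S\rangle\le\log(2^pp!)+N\,[H_2(f)+fp\log2].
$$
The run uses at most $\log_RN+n$ measurements, so Theorem 2 is proved. ∎

## 4. Case of Gaussian patterns

For Gaussian patterns and a fixed $z$, the combination $\Xi z$ is independent of all combinations orthogonal to it, so the decoding above is not available. We first repeat the run. We then show that no field protocol does substantially better.

### 4.1 Repeating the run

Make $k$ runs, and let $\Pi$ project on the span of their outputs. Let $X$ be the $p\times k$ matrix whose columns are their vectors $z$. By Proposition 4, there is a $d>0$, independent of $\eta$, such that for large $N$ the smallest singular value of $X$ exceeds $d$ with probability at least $1-\varepsilon/2$.

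Suppose this holds and all $k$ runs succeed. For every unit vector $a$ in the range of $X$ we have $|(I-\Pi)\Xi a|\le\eta\sqrt{kN}/d$. The min–max principle gives
$$
\lambda_k\ge1-\|Q-I\|-k\eta^2/d^2 .
$$
Taking $\eta$ small proves Theorem 3(a). ∎

### 4.2 An information matrix

For the lower bound, we add the variables (9) to the data. Write
$$
Y_l=(x_1,\sigma^1,\dots,x_l,\sigma^l),\qquad Y_l^-=(Y_{l-1},x_l).
$$
For either kind of data $Y$, define the $N\times p$ score and a $p\times p$ matrix by
$$
G=\nabla_\Xi\log P(Y\mid\Xi),\qquad F=E[G^TG\mid Y].
$$
We use the notation $G_l,F_l$ and $G_l^-,F_l^-$ accordingly, with $F_0=0$.

For fixed $Y$, the likelihood is bounded and $G$ grows at most linearly in $\Xi$. We may therefore integrate by parts under the posterior:
$$
E[\xi_i^\mu f\mid Y]=E\Big[\frac{\partial f}{\partial\xi_i^\mu}+G_{i\mu}f\ \Big|\ Y\Big] \tag{15}
$$
for smooth $f$ with bounded gradient.

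By (10), revealing $x_l$ adds $\Delta_l=mx_l^T-E_\rho[mx^T]$ to the score, where $m$ is the vector of the means $m_i$. Revealing $\sigma^l$ then adds $(\sigma^l-m)x_l^T$. Each increment has mean zero given $\Xi$ and the preceding data. Hence
$$
E[F_l^-\mid Y_{l-1}]=F_{l-1}+E[\Delta_l^T\Delta_l\mid Y_{l-1}], \tag{16}
$$
$$
E[F_l\mid Y_l^-]=F_l^-+N(1-q_l)\,x_lx_l^T,\qquad q_l=\frac1NE\big[|m|^2\mid Y_l^-\big]. \tag{17}
$$
The increment in (17) has rank one. This is what makes the directions compete for measurements.

The increment in (16) is small:
$$
E\|\Delta_l\|_F^2\le C. \tag{18}
$$
To see this, note that $E_\rho|x|^2\le\|Q\|+p$ by (9). When the condition in (11) holds, apply (11) to each function $m_ix_\mu$. Its squared gradient in $x$ is at most $2(1+x_\mu^2|\xi_i|^2)$, and summing over $i,\mu$ gives a constant.

When the condition fails, we use the bound $N(\|Q\|+p)$. This event has probability at most $CE\|Q-I\|^4\le CN^{-2}$, so by Cauchy–Schwarz it also contributes a constant.

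### 4.3 Growth of the determinant

Put $c=(2p+1)L^2$, $A_l=cI+F_l$ and $A_l^-=cI+F_l^-$.

Apply (15) with $Y=Y_l^-$ and $f=m_i$, and sum over $i$:
$$
E[\Xi^Tm\mid Y_l^-]=N(1-q_l)x_l+E[(G_l^-)^Tm\mid Y_l^-].
$$
The left side equals $NE[M(\sigma^l)\mid Y_l^-]$. By (9), this is $Nx_l/\beta-\sqrt{N/\beta}\,\bar g_l$, where $\bar g_l=E[g_l\mid Y_l^-]$ satisfies $E|\bar g_l|\le\sqrt p$. Therefore
$$
(1-\beta+\beta q_l)\sqrt N\,x_l=\frac\beta{\sqrt N}E[(G_l^-)^Tm\mid Y_l^-]+\sqrt\beta\,\bar g_l. \tag{19}
$$

Consider the norm $\|a\|_*=(a^T(A_l^-)^{-1}a)^{1/2}$. For every $a\in\mathbb R^p$, Cauchy–Schwarz gives
$$
\big|a\cdot E[(G_l^-)^Tm\mid Y_l^-]\big|\le\sqrt{Nq_l}\,\sqrt{a^TA_l^-a}.
$$
The first term on the right of (19) thus has norm $\|\cdot\|_*$ at most $\beta\sqrt{q_l}$. Moreover,
$$
1-\beta+\beta q_l=(1-\beta)(1-q_l)+q_l\ge2\sqrt{(1-\beta)q_l(1-q_l)}.
$$
It follows that
$$
\sqrt{N(1-q_l)}\,\|x_l\|_*\le\sqrt{R-1}+\gamma_l,\qquad\gamma_l=\frac{|\bar g_l|}{(1-\beta)\sqrt c}.
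$$
The function $s\mapsto\log(1+s^2)$ is 1-Lipschitz, so
$$
\frac{\det\big(A_l^-+N(1-q_l)x_lx_l^T\big)}{\det A_l^-}=1+N(1-q_l)\|x_l\|_*^2\le Re^{\gamma_l}. \tag{20}
$$
Similarly, adding the increment in (16) multiplies $\det A_{l-1}$ by at most $e^{\alpha_l}$, where $\alpha_l=c^{-1}E[\|\Delta_l\|_F^2\mid Y_{l-1}]$.

The function $A\mapsto(\det A)^{1/p}$ is concave on positive matrices. Jensen's inequality, with (16), (17) and (20), gives
$$
E[(\det A_l^-)^{1/p}\mid Y_{l-1}]\le(e^{\alpha_l}\det A_{l-1})^{1/p},
$$
$$
E[(\det A_l)^{1/p}\mid Y_l^-]\le(Re^{\gamma_l}\det A_l^-)^{1/p}.
$$
Here $\alpha_l$ is a function of $Y_{l-1}$ and $\gamma_l$ is a function of $Y_l^-$. Setting $\mathcal E=\sum_{l\le L}(\alpha_l+\gamma_l)$ and iterating, we find
$$
E\big[(e^{-\mathcal E}\det A_L)^{1/p}\big]\le cR^{L/p},\qquad E\mathcal E\le CL\,(c^{-1}+c^{-1/2})\le C. \tag{21}
$$

### 4.4 From the determinant to the estimate

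Fix a unit vector $a\in\mathbb R^p$. Since $\Pi$ is a function of $Y_L$, formula (15) gives
$$
\begin{aligned}
E[\,|\Pi\Xi a|^2\mid Y_L]&=\operatorname{Tr}\Pi+E[(G_La)\cdot\Pi\Xi a\mid Y_L]\\
&\le p+\tfrac12a^TF_La+\tfrac12E[\,|\Pi\Xi a|^2\mid Y_L].
\end{aligned}
$$
Thus $E[I+\Xi^T\Pi\,\Xi\mid Y_L]\preceq A_L$. By concavity and monotonicity, the first bound in (21) remains true when $\det A_L$ is replaced by
$$
\det(I+\Xi^T\Pi\,\Xi)=\prod_j(1+N\lambda_j).
$$
Markov's inequality now bounds the probability in (4) by
$$
P[\mathcal E>y/2]+(2p+1)e^{-y/(2p)}\le C/y.
$$

For the last assertion, its hypothesis gives $L^{2p}R^L\le CN^k/\log N$. Since $(N\lambda_k)^k\le\prod_j(1+N\lambda_j)$, inequality (4) shows that $\lambda_k^k\log N$ is bounded in probability. This proves Theorem 3(b). ∎

## 5. Conclusion

For binary patterns, the extensive number of measurements found in [1] is unavoidable when the perturbations are fixed beforehand. Feedback lowers it to $\log_RN+O(1)$. Control over couplings, or over interactions of any order, saves at most a bounded number of measurements compared with the field rule (12).

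Feedback on the fields also separates the two kinds of patterns considered in the thesis. Binary patterns are all obtained from one amplified combination. For Gaussian patterns, $\alpha\log_RN$ measurements, with $\alpha$ not an integer, give access to exactly $\min(p,\lfloor\alpha\rfloor)$ directions.

These results assume that the system returns to equilibrium between measurements and has no unknown fields. They concern recovery with a small fixed error rather than exact recovery. We have not proved Theorem 3(b) for perturbations other than fields, and we do not know whether its $\log\log N$ term can be removed.

## Appendix A. Details of the analysis of a run

We work on the event
$$
\Omega=\Big\{\|Q-I\|\le N^{-1/3},\quad\frac1N\sum_i|\xi_i|^4\le4p^2\Big\},
$$
whose probability tends to $1$. We take $N$ large enough for (11) to apply on $\Omega$.

### A.1 Response to a given field

For a field with $t_i=\tanh h_i$, put
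$$
u=\frac1N\sum_i\xi_it_i,\qquad T=\frac1N\sum_i\xi_i\xi_i^Tt_i^2,
$$
$$
e=|u|+N^{-1/2},\qquad\delta=\|T-qI\|+N^{-1/3}.
$$
Averages in this subsection are at fixed $\Xi\in\Omega$ and fixed field. With $\bar x=Ex$, we claim that
$$
E|x-\bar x|^2+E|M-\bar x/\beta|^2\le\frac CN,\qquad E|x|^2\le Ce^2,\qquad|\bar x-\beta\kappa u|\le Ce(e+\delta). \tag{22}
$$
The first bound follows from (11) and (9).

For the other two, write $\nabla\log\rho=N(\Phi(x)-x/\beta)$, where $\Phi(x)=\frac1N\sum_i\xi_im_i$. Integration by parts gives
$$
\bar x=\beta E\Phi(x),\qquad\frac1\beta E|x|^2=E[x\cdot\Phi(x)]+\frac pN.
$$
Since $x\cdot\Phi(x)\le x\cdot u+x^TQx$, the second identity yields
$$
\frac{1-\beta}{2\beta}E|x|^2\le|u|\,E|x|+\frac pN,
$$
and hence $E|x|^2\le Ce^2$.

Taylor's formula gives $|\Phi(x)-u-(Q-T)x|\le C|x|^2$, and $\|Q-T-(1-q)I\|\le\delta$. The first identity therefore becomes
$$
|(1-\beta+\beta q)\bar x-\beta u|\le Ce(e+\delta).
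$$
This completes the proof of (22).

### A.2 Iteration

For the analysis, continue step 2 indefinitely, and add the index $l$ to the quantities above. Put $b=\beta/2$. We will use the identities
$$
1-b+b\kappa=R,\qquad(1-b^2)q+b^2=Rq.
$$
By the first one and (12),
$$
u_{l+1}=\sqrt R\,u_l+\frac b{\sqrt R}(M_l-\kappa u_l). \tag{23}
$$

Let $\tilde T_{l+1}$ be the mean of $T_{l+1}$ given $\Xi$, the past and $x_l$. Expanding the square of (12) and using $|m_i-t_i^l|\le|x_l||\xi_i|$, we get
$$
\big\|\tilde T_{l+1}-R^{-1}[(1-b^2)T_l+b^2Q]\big\|\le C|x_l|.
$$
Collect the fluctuations in
$$
\nu_l=|x_l-\bar x_l|+|M_l-\bar x_l/\beta|+\|T_{l+1}-\tilde T_{l+1}\|.
$$
By (22) and the independence of the spins given $x_l$, we have $E[\nu_l;\Omega]\le C/\sqrt N$. The second identity now gives
$$
\|T_{l+1}-qI\|\le R^{-1}\|T_l-qI\|+C(|x_l|+\nu_l+N^{-1/3}),\qquad T_0=qQ. \tag{24}
$$

Define $z_l=u_l/w_l$ and $\Sigma_a=\sum_{l\ge a}\nu_l/w_l$. Then $E|z_0|^2=pq$ and $E[\Sigma_a;\Omega]\le CR^{-a/2}$. By Markov's inequality we can fix $B\ge2$ and an integer $a$ such that, for large $N$, the event
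$$
\Omega'=\Omega\cap\{|z_0|+\Sigma_0\le B-1\}\cap\{\Sigma_a\le\eta/8\}
$$
has probability at least $1-2\eta/3$.

On $\Omega'$, suppose that $|z_s|\le B$ for all $s\le l$. For these $s$ we have
$$
e_s\le2Bw_s,\qquad\nu_s\le Bw_s,\qquad|x_s|\le CBw_s.
$$
Iterating (24) gives $\delta_s\le C(Bw_s+N^{-1/3})$. Then (22) and (23) give
$$
|z_{s+1}-z_s|\le\frac{\nu_s}{w_s}+CB^2(w_s+N^{-1/3}).
$$
Summed over $s<\ell$, the last term is at most
$$
\zeta=CB^2(w_\ell+\ell N^{-1/3}).
$$
Since $R^{-(j+1)/2}\le w_\ell\le R^{-j/2}$, we can make $\zeta$ as small as we wish by taking $j$ large and then $N$ large.

Once $\zeta\le1$, induction shows that $|z_l|\le B$ for all $l\le\ell$. It also gives $|z_\ell-z_a|\le\eta/8+\zeta$. Applying (22) at time $\ell$, the vector $\tilde z=\bar x_\ell/(\beta\kappa w_\ell)$ satisfies
$$
|\tilde z-z_a|\le\eta/8+C\zeta\le\eta/4 \tag{25}
$$
for large $j$ and $N$.

### A.3 The output

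Condition on $\Xi$ and on the first $\ell$ steps, and suppose $e_\ell\le2Bw_\ell$, as holds on $\Omega'$. The variance of $\bar\sigma_i$ is at most $1/n$. Its mean is $E\tanh(h_i^\ell+x\cdot\xi_i)$, which by (22) differs from
$$
t_i^\ell+[1-(t_i^\ell)^2]\,\bar x_\ell\cdot\xi_i
$$
by at most $CB^2w_\ell^2|\xi_i|^2$. Since $1-(t_i^\ell)^2\ge1-1/R$, definition (13) gives
$$
\frac1NE|\hat y-\Xi\tilde z|^2\le C\Big(B^4w_\ell^2+\frac1{nw_\ell^2}\Big).
$$
Increase $j$ if necessary, and then choose $n$, so that the right side is at most $\eta^3/12$. Then $|\hat y-\Xi\tilde z|\le\eta\sqrt N/2$ except with probability $\eta/3$.

Together with (25) and $\|\Xi\|\le2\sqrt N$, this proves the first assertion of Proposition 4 with $z=z_a$.

### A.4 The limiting law

The integer $a$ is fixed, so only finitely many steps matter. By the central limit theorem, the vectors $\sqrt Nu_0$ of the different runs converge jointly to independent $\mathcal N(0,qI)$ vectors. For fixed $l$, Section A.2 shows that $\sqrt Nu_l$ is tight and that $T_l\to qI$ in probability.

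Consider any sequence of patterns in $\Omega$ and of fields along which $\sqrt Nu\to u_*$ and $T\to qI$. By (10), the density of $\chi=\sqrt Nx$ is proportional to
$$
\exp\Big[-\frac{|\chi|^2}{2\beta}+\sqrt Nu\cdot\chi+\frac12\chi^T(Q-T)\chi+O\Big(\frac{|\chi|^3}{\sqrt N}\Big)\Big].
$$
Because $(\log\cosh)''\le1$, this function is at most
$$
\exp\Big[-\frac{1-\beta}{4\beta}|\chi|^2+\sqrt Nu\cdot\chi\Big].
$$
Dominated convergence gives $\chi\Rightarrow\mathcal N(\beta\kappa u_*,\beta\kappa I)$. Dividing characteristic functions in (9), we obtain
$$
\sqrt N(M-\kappa u)\Rightarrow\mathcal N\Big(0,\frac{\kappa-1}{\beta}I\Big),
$$
and this limit does not depend on $u_*$.

By (23), the increment $z_{l+1}-z_l$ is therefore asymptotically independent of the past and Gaussian, with mean zero and covariance $\frac{R-1}{2R^{l+2}}I$. The runs are independent given $\Xi$ and the initial signs, so the argument applies to them jointly.

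Their vectors $z_a$ thus converge to independent $\mathcal N(0,vI)$ vectors, with
$$
v=q+\frac{1-R^{-a}}{2R}\in[q,1].
$$
This proves Proposition 4. ∎

## References

[1] V. Sessak, *Inverse problems in spin models*, PhD thesis, Université Pierre et Marie Curie (2010), arXiv:1010.1960.

[2] S. Cocco, R. Monasson and V. Sessak, *High-dimensional inference with the generalized Hopfield model: principal component analysis and corrections* (2011), arXiv:1104.3665.

[3] Q. Berthet, P. Rigollet and P. Srivastava, *Exact recovery in the Ising blockmodel* (2016), arXiv:1612.03880.

[4] J. Jiang, D. A. Sivak and M. Thomson, *Active learning of spin network models* (2019), arXiv:1903.10474.

[5] E. Price and D. P. Woodruff, *Lower bounds for adaptive sparse recovery* (2012), arXiv:1205.3518.

[6] M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law* (2018), arXiv:1804.01221.

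[7] M. Hardt and E. Price, *The noisy power method: a meta algorithm with applications*, Advances in Neural Information Processing Systems 27 (2014).

[8] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal. 22 (1976), 366–389.
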